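# Uniqueness and an Exponential Lower Bound for Dual-Directed Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual-directed framework of Qin and You extends top-two sampling to general pure-exploration queries. Each round detects the pitfall with the least evidence against it. A selection rule then chooses an arm, using the current allocation, the current estimate and that pitfall. We determine how much can be gained by replacing their rule, information-directed selection (IDS), with another. First, with at least four Gaussian arms, every continuous and asymptotically optimal rule that samples among a pitfall's candidate arms equals IDS whenever some arm is not a candidate. Second, allowing discontinuous rules and sampling outside the candidate set cannot make the framework converge at a polynomial rate. With three arms, every piecewise smooth, asymptotically optimal rule needs $e^{\Omega(1/\varepsilon)}$ samples in the worst case before its allocation remains $\varepsilon$-optimal. Consequently, its worst-case excess sample complexity is not $O(L/\log^{1+a}L)$ for any $a>0$, where $L=\log(1/\delta)$. The exponential order is attained by IDS. On the same instances, a rule that remembers past pitfalls needs only polynomially many samples.

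## 1 Introduction

In pure exploration, an experimenter samples noisy alternatives in order to answer a question about their means. The smallest asymptotic sample complexity is described by a maximin allocation problem (Garivier and Kaufmann, 2016). An efficient algorithm must bring its sampling proportions close to the solution of this problem without knowing the means.

Qin and You (2023) propose a general way to do this, called pitfall-adapted nomination (PAN). They split the instances with a different answer into finitely many convex sets, the *pitfalls*. Each round estimates the means, detects the pitfall that is currently hardest to exclude, and selects an arm in response to it. Their selection rule, IDS, is read off from the stationarity condition of the allocation problem; see also You et al. (2023). The framework generalizes the top-two algorithms of Russo (2020). Qin and You prove it optimal for Gaussian best-arm identification and for thresholding bandits, and Wang and You (2026) extend the design to queries with several correct answers.

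This paper keeps the framework and asks what the best possible selection rule can achieve.

### 1.1 Motivations

**The freedom in the selection step.** Some natural alternatives to IDS are known to be suboptimal. These include a coin with fixed bias (Russo, 2020) and the choice of the largest partial derivative (see Liu et al., 2025). Other optimal rules for best-arm identification exist, but their selection step consults all challengers (Chen and Ryzhov, 2023; Bandyopadhyay et al., 2024). These results leave open whether IDS is one of many optimal rules that consult a single pitfall.

**The speed of convergence.** Qin and You observe a $t^{-1/2}$ rate of convergence in simulations and suggest that this behavior is more general. Finite-confidence analyses of top-two algorithms treat a fixed coin bias (Jourdan and Degenne, 2023; Nguyen and Dam, 2026). For general queries, the game-based algorithms of Degenne et al. (2019) exceed the optimal sample complexity by order $\sqrt L$, up to logarithmic factors. They maintain an online learner alongside the allocation. One might hope that a well-chosen selection rule would give PAN a comparable guarantee.

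**Limits of a design principle.** Particular first-order methods with step size $1/t$ can be very slow (Nemirovski et al., 2009). Such examples do not constrain other rules, which may normalize or rotate the gradient. We therefore seek a bound that follows from the information available to the rule. A precedent for this kind of argument is the impossibility theorem of Hart and Mas-Colell (2003) for uncoupled game dynamics. We know of no such result for selection rules in pure exploration.

### 1.2 Contributions and Organization

1. *We show that optimality forces IDS.* Theorem 1 derives the IDS formula from the assumption that a continuous rule works on all queries and samples only among the candidate arms.

2. *We prove an exponential lower bound for every regular selection rule.* Theorem 2 gives, for each optimal rule, one three-armed query on which the worst-case settling time is $e^{\Omega(1/\varepsilon)}$. Corollary 1 converts this into a lower bound on sample complexity.

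3. *We show that the bound is sharp and that memory removes it.* IDS with forced exploration settles in time $e^{O(1/\varepsilon)}$. With the same estimation and detection steps, remembering past pitfalls gives polynomial time on the hard instances.

**Organization.** Section 2 explains the obstruction in an example. Section 3 states the model and the main results. Section 4 gives the complementary upper bounds, and Section 5 concludes. All proofs are in the appendices.

## 2 An Illustrative Example: Two Pitfalls and a Nearly Flat Ridge

This section is heuristic and is not used in the proofs.

Take three unit-variance Gaussian arms with negative means. The query asks whether arms 1 and 2 are both positive, or arms 2 and 3 are both positive. Choose $(\theta_1^2,\theta_2^2,\theta_3^2)/2=(2,1-\varepsilon,2)$. An allocation $p$ gathers evidence against the two pitfalls at rates
$$C_1(p)=2p_1+(1-\varepsilon)p_2,\qquad C_2(p)=(1-\varepsilon)p_2+2p_3 .$$
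Detection keeps the allocation near the ridge $p_1=p_3$, where both rates equal $1-\varepsilon p_2$. For either pitfall, IDS then samples arm 2 with probability $(1-\varepsilon)p_2/(1-\varepsilon p_2)$. Thus
$$\frac{dp_2}{d\log t}\approx-\varepsilon\,p_2(1-p_2),$$
and a loss of order $\varepsilon$ persists until $\log t$ has order $1/\varepsilon$.

Neither gradient is close to constant. The slowness comes from cancellation between two large steps. When the thresholds defining the pitfalls are arbitrary, a rule that sees one pitfall cannot tell that this cancellation is occurring. We will show that an optimal rule is in fact *required* to cancel, because every point of a flat ridge is the unique optimum of a nearby query.

## 3 General Selection Rules

### 3.1 Problem Formulation

Arm $i\in[K]$ yields independent $N(\theta_i,1)$ rewards. Write $\mathcal S_K$ for the probability simplex, $\mathcal S_K^\circ$ for its relative interior, and $e_i$ for the unit vectors.

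**Queries.** A *query* is a finite family $\{A_x\}_{x\in\mathcal X}$ of nonempty open convex polyhedra in $\mathbb R^K$. It asks whether $\theta$ lies in their union. We call $\theta$ *negative* if it lies outside the closure of the union. At a negative instance the pitfalls are the sets $A_x$. The allocation problems of best-arm identification, best-$k$ identification and thresholding all arise in this way.

Define
$$C_A(p;\theta)=\inf_{\vartheta\in A}\frac12\sum_i p_i(\theta_i-\vartheta_i)^2,\qquad \Gamma_\theta(p)=\min_x C_{A_x}(p;\theta),\qquad \Gamma^*_\theta=\max_{p\in\mathcal S_K}\Gamma_\theta(p).$$
We abbreviate $C_x=C_{A_x}$, omit $\theta$ when it is clear, and write $\Delta(p)=\Gamma^*-\Gamma(p)$.

For $p\in\mathcal S_K^\circ$ and $\theta\notin\bar A$, the infimum is attained at a unique $\vartheta\in\bar A$, and $\partial_iC_A(p)=(\theta_i-\vartheta_i)^2/2$ (Wang et al., 2021; Qin and You, 2023, Lemma 1). In particular,
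$$C_A(q)\le\langle\nabla C_A(p),q\rangle\quad\text{for all }q\in\mathcal S_K,\text{ with equality at }q=p. \tag{1}$$
The *candidates* are the arms with $\partial_iC_A(p)>0$.

**Definition 1 (Selection rule).** A selection rule assigns a distribution $H(p,\theta,A)\in\mathcal S_K$ to each pitfall $A$, each $p\in\mathcal S_K^\circ$ and each $\theta\notin\bar A$, measurably in $(p,\theta)$. It is *nominating* if this distribution is always supported on the candidates.

The rule sees the whole set $A$, and not just its gradient. IDS is the nominating rule
$$h_i(p,\theta,A)=\frac{p_i\,\partial_iC_A(p;\theta)}{C_A(p;\theta)} .$$

**PAN algorithms.** An algorithm first takes $n_i\ge1$ samples from each arm $i$. We call $n$ the *initial allocation* and write $|n|=\sum_in_i$. At time $t\ge|n|$, let $N_t$ be the vector of counts, $p_t=N_t/t$, and $\theta_t$ the vector of sample means. The posterior is $\Pi_t=\bigotimes_iN(\theta_{t,i},1/N_{t,i})$. Each round has three steps, with the options given by Qin and You.

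1. *Estimation.* Set $\hat\theta_t=\theta_t$ (EB), or draw $\hat\theta_t\sim\Pi_t$ (TS).
2. *Detection.* If $\hat\theta_t$ is negative, choose $x_t$ by one of three rules. KKT minimizes $C_x(p_t;\hat\theta_t)$. TS samples from $\Pi_t$ until the sample lies in some $A_x$, and returns such an $x$. PPS draws $x$ with probability proportional to $\Pi_t(A_x)$.
3. *Selection.* Draw the arm $I_t$ from $H_t=H(p_t,\hat\theta_t,A_{x_t})$.

When $\hat\theta_t$ is not negative, $H_t$ may be any non-anticipating choice. We also permit *forced exploration*, in which round $t=k^2$ samples arm $1+(k\bmod K)$ instead.

**Definition 2 (Optimality).** A PAN algorithm is optimal if $p_t\to p^*$ in probability for every query, every initial allocation, and every negative instance whose optimal allocation $p^*$ is unique and strictly positive.

**Remark 1 (Strength of the definition).** Convergence in probability is weaker than the modes of convergence used by Qin and You. It is also necessary for attaining the optimal fixed-confidence sample complexity; see Appendix D. We do require that optimality not depend on the first-stage sample sizes.

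We measure speed by the gap $\Delta_t=\Delta(p_t)$ and the *settling time*
$$T_\varepsilon=\sup\{t:\Delta_t>\varepsilon\}.$$

### 3.2 A Necessary Condition for Optimality

An allocation can be a limit of the algorithm only if it is a mixture of the responses to the pitfalls. Both main results start from this observation, which is proved in Appendix A.

**Lemma 1 (Stationarity).** *Consider an optimal algorithm with selection rule $H$. Suppose that a query has the unique optimal allocation $p\in\mathcal S_K^\circ$ at a negative instance $\theta$, and that each $H(\cdot,\cdot,A_x)$ is continuous at $(p,\theta)$. Then*
$$p\in\operatorname{conv}\{H(p,\theta,A_x):x\in\mathcal X\}.$$

### 3.3 Uniqueness of Information-Directed Selection

**Theorem 1.** *Let $K\ge4$. Suppose that the selection rule $H$ of an optimal algorithm is nominating, and that $H(\cdot,\cdot,A)$ is continuous for every $A$. Then*
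$$H(p,\theta,A)=h(p,\theta,A)$$
*whenever some arm is not a candidate. More generally, whenever the partial derivatives $\partial_iC_A(p;\theta)$ are not all equal, $H=p+\lambda(h-p)$ for some $\lambda=\lambda(p,\theta,A)\ge0$.*

For a best-arm pitfall with leader $i$ and challenger $j$, such a rule must therefore sample the leader with probability $p_j/(p_i+p_j)$. No regularity in $A$ is assumed. The hypothesis concerns all queries, so the theorem does not exclude rules that work for best-arm identification alone. The proof, in Appendix B, reduces Lemma 1 to Cauchy's functional equation.

### 3.4 An Exponential Lower Bound

We now drop both nomination and continuity. For a nonzero $g\in[0,\infty)^K$, define the orthant
$$O(\theta,g)=\{\vartheta:\vartheta_i>\theta_i+\sqrt{2g_i}\ \text{ whenever }g_i>0\}.$$
Its information function is linear: $C_{O(\theta,g)}(q;\theta)=\langle g,q\rangle$.

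**Definition 3 (Regularity).** A selection rule is regular if, for each two-element support $S$ of $g$, the map $(p,\theta,g)\mapsto H(p,\theta,O(\theta,g))$ is locally Lipschitz on a dense open subset of $\mathcal S_K^\circ\times\mathbb R^K\times(0,\infty)^S$.

Every rule given by a finite formula in arithmetic operations, $\exp$, $\log$ and comparisons is regular. Indeed, such functions are continuously differentiable on a dense open set (van den Dries and Miller, 1996).

**Theorem 2.** *Let $K=3$. Consider an optimal algorithm with a regular selection rule, started from any fixed initial allocation. There are a query with four pitfalls, each with at most two candidates, and a compact segment $\{\theta^s:|s|\le s_0\}$ of negative instances with the following properties.*

1. *For $s\ne0$ the optimal allocation is unique, and its coordinates are bounded below by a positive constant independent of $s$.*
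2. *There is $c>0$ such that, for every sufficiently small $\varepsilon$, some $s\neq0$ satisfies*
$$\mathbb P_{\theta^s}\bigl(T_\varepsilon\ge e^{c/\varepsilon}\bigr)\ge\tfrac15 .$$
3. *The worst-case expected gap satisfies*
$$\sum_t\frac1t\,\sup_{s\ne0}\mathbb E_{\theta^s}[\Delta_t]=\infty .$$

Part 3 excludes every rate $t^{-a}$ with $a>0$, and even $(\log t)^{-1-a}$, with a constant that is uniform over the segment. The query and the constants depend on the algorithm. The proof is in Appendix C.

For the fixed-confidence setting, let $\tau_\delta$ be the first time that
$$S_t=\inf_\vartheta\frac12\sum_iN_{t,i}(\theta_{t,i}-\vartheta_i)^2$$
exceeds a threshold $\beta(t,\delta)$. The infimum is over instances whose answer differs from that of $\theta_t$. We assume only that $\beta(t,\delta)\ge L=\log(1/\delta)$, which holds for the $\delta$-correct threshold used by Qin and You.

**Corollary 1 (Sample complexity).** *In the setting of Theorem 2, let $f\ge0$ be nonincreasing. Suppose that there is $L_0$ such that*
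$$\mathbb E_{\theta^s}[\tau_\delta]\le\bigl(1+f(L)\bigr)\frac{L}{\Gamma^*_{\theta^s}}\qquad\text{for all }s\ne0\text{ and }L\ge L_0 .$$
*Then $\int^\infty f(L)\,dL/L=\infty$. In particular, the worst-case excess sample complexity is not $O(L/\log^{1+a}L)$ for any $a>0$.*

**Remark 2 (Randomization).** Lemma 3 in Appendix C shows that an optimal regular rule must write an interior point of $\mathcal S_3$ as a mixture of two of its responses. Hence no deterministic regular selection rule is optimal for $K=3$.

## 4 Sharpness of the Lower Bound

### 4.1 Information-Directed Selection Attains the Exponential Order

The next result shows that the hypotheses of Theorems 1 and 2 can be met, and that the order $1/\varepsilon$ in the exponent is correct.

**Proposition 1.** *Run PAN with IDS and forced exploration, using any of the estimation and detection rules. Fix a query, an initial allocation, a compact set $\Theta_0$ of negative instances and $\alpha>0$. There is $M<\infty$ such that, for all $\theta\in\Theta_0$,*
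$$\mathbb P_\theta\bigl(T_\varepsilon\le e^{M/\varepsilon}\text{ for all }\varepsilon\in(0,1)\bigr)\ge1-\alpha .$$
*In particular, the algorithm is optimal.*

### 4.2 Remembering Past Pitfalls

Let $\mathcal X_t$ be the set of pitfalls detected up to and including round $t$. Keep the estimation and detection steps, use forced exploration, and select according to
$$H_t\in\operatorname*{argmax}_{q\in\mathcal S_K}\ \min_{x\in\mathcal X_t}C_x(q;\hat\theta_t). \tag{2}$$
This is the plug-in idea of Garivier and Kaufmann (2016), restricted to the pitfalls seen so far.

**Proposition 2.** *Consider the query and instances of Theorem 2. For each $\alpha>0$ there is $M<\infty$ such that rule (2) satisfies, for every $s$,*
$$\mathbb P_{\theta^s}\bigl(T_\varepsilon\le M\varepsilon^{-5}\text{ for all }\varepsilon\in(0,1)\bigr)\ge1-\alpha .$$

We have not optimized the exponent. The proposition shows that the exponential delay is caused by the limited input of the selection rule, rather than by noise or by the detection step. Both propositions are proved in Appendix E.

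## 5 Conclusion

A selection rule that answers one pitfall at a time has little room for improvement. Under the hypotheses of Theorem 1, it equals IDS on every pitfall that omits an arm. Under those of Theorem 2, it can improve the worst-case settling time of IDS only through the constant in the exponent.

The lower bound is a worst-case statement for three arms, over instances that approach one with a segment of optimal allocations. It does not determine the eventual rate at a fixed instance, or the rate for best-arm identification. It also leaves open whether a rule with access to the time index, or with a number of memory states independent of the query, can converge at a polynomial rate.

# Appendix

## A Preliminaries and the Proof of Lemma 1

Write $\|\cdot\|$ for the maximum norm and $|v|_p=(\sum_ip_iv_i^2)^{1/2}$. With $\xi_t=(e_{I_t}-H_t)/(t+1)$, we have
$$p_{t+1}-p_t=\frac{H_t-p_t}{t+1}+\xi_t,\qquad \|p_t-p_u\|\le\log(t/u)\quad(t\ge u). \tag{3}$$
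Since $\sqrt{2C_A(p;\theta)}$ is the $|\cdot|_p$-distance from $\theta$ to $A$,
$$\Bigl|\sqrt{2C_A(p;\theta)}-\sqrt{2C_A(p;\theta')}\Bigr|\le|\theta-\theta'|_p\le\|\theta-\theta'\|. \tag{4}$$
The evidence $Z_t=t\,\Gamma_\theta(p_t)=t(\Gamma^*-\Delta_t)$ is nondecreasing in $t$, because the counts are.

Let $\mathcal E(t_0)$ be the event that the following hold for all $t\ge u\ge t_0$.

- **(E1)** $\bigl\|\sum_{\ell=u}^{t}\xi_\ell\bigr\|\le u^{-1/3}$.
- **(E2)** $|\theta_{t,i}-\theta_i|$ and $|\hat\theta_{t,i}-\theta_i|$ are at most $t^{1/30}N_{t,i}^{-1/2}$ for every $i$.
- **(E3)** If $\hat\theta_t$ is negative, then $C_{x_t}(p_t;\theta)\le\Gamma_\theta(p_t)+t^{-1/3}$.

**Lemma 2.** *Fix a query and a compact set $\Theta_0$ of negative instances. Then $\mathbb P_\theta(\mathcal E(t_0))\to1$ as $t_0\to\infty$. The convergence is uniform over $\theta\in\Theta_0$, initial allocations with $|n|\le t_0$, and non-anticipating choices of $H_t$.*

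*Proof.* We bound each failure probability by a summable sequence.

On unforced rounds, $\xi_\ell$ is a martingale difference with $\|\xi_\ell\|\le1/(\ell+1)$. The forced rounds after $u$ contribute $O(u^{-1/2})$ in total. By the maximal Azuma inequality, (E1) fails for a given large $u$ with probability at most $2K\exp(-u^{1/3}/8)$.

For (E2), regard each arm's rewards as a sequence drawn in advance. Apply a Gaussian tail bound to the at most $t$ possible values of $N_{t,i}$ and to the posterior draw. The failure probability at time $t$ is $O(t\exp(-t^{1/15}/8))$.

Suppose that (E2) holds at time $t$. Then $|\theta_t-\theta|_{p_t}$ and $|\hat\theta_t-\theta|_{p_t}$ are $O(t^{-7/15})$. By (4), replacing $\theta$ with either estimate changes $C_x(p_t;\theta)$ by $O(t^{-7/15})$. This proves (E3) for KKT detection when $t$ is large.

TS and PPS detection return $x$ with probability at most $\Pi_t(A_x)/\max_{x'}\Pi_t(A_{x'})$. Put $C=C_x(p_t;\theta_t)$. For a constant $b>0$,
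$$b\,t^{-K}e^{-tC}\le\Pi_t(A_x)\le e^{-tC}.$$
The upper bound follows by enclosing $A_x$ in its supporting half-space at the minimizer $\vartheta$; it is trivial if $C=0$. For the lower bound, fix a closed ball $D\subset A_x$. The set $(1-1/t)\vartheta+D/t$ lies in $A_x$ and has volume proportional to $t^{-K}$. Its points are within $|\cdot|_{p_t}$-distance $\sqrt{2C}+O(1/t)$ of $\theta_t$. The posterior density there is therefore at least a constant times $e^{-tC}$.

Hence a pitfall violating (E3) is returned with probability $O(t^K\exp(-t^{2/3}/2))$. ∎

We will use the following consequence without further comment. On $\mathcal E(t_0)$ with $t_0$ large, if $t\ge t_0$ and $p_t$ lies in a fixed compact subset of $\mathcal S_K^\circ$, then $\hat\theta_t$ is negative and $\|\hat\theta_t-\theta\|\le t^{-1/3}$.

*Proof of Lemma 1.* We have $p_t\to p$ in probability, and so $\hat\theta_t\to\theta$ in probability by Lemma 2. By continuity, the distance from $H_t$ to the stated convex hull tends to zero in probability. It is bounded, so it also tends to zero in mean. The same then holds for the average of $H_{|n|},\dots,H_{t-1}$. This average differs from $p_t$ by $O(t^{-1/2})$ in mean, by orthogonality of martingale differences and the sparsity of forced rounds. Thus $p$ lies in the hull. ∎

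## B Proof of Theorem 1

Fix $p\in\mathcal S_K^\circ$, $\theta\in\mathbb R^K$ and $\gamma>0$. For a pitfall $A$, let $\phi(A)$ be the vector with coordinates $H_i(p,\theta,A)/p_i$.

### B.1 Queries with a Prescribed Optimum

For a nonzero $g\ge0$, say that $A$ has *direction* $g$ if $C_A(p)=\gamma$ and $\nabla C_A(p)$ is proportional to $g$. By (1), such a pitfall satisfies
$$C_A(q)\le\gamma\,\langle g,q\rangle/\langle g,p\rangle . \tag{5}$$
The half-space
$$B(g)=\Bigl\{\vartheta:\sum_ip_i\sqrt{g_i}\,(\vartheta_i-\theta_i)>\sqrt{2\gamma\langle g,p\rangle}\Bigr\}$$
is unchanged by rescaling $g$, and
$$C_{B(g)}(q)=\frac{\gamma\langle g,p\rangle}{\sum_{i:g_i>0}g_ip_i^2/q_i}.$$
So $B(g)$ has direction $g$. For this pitfall, (5) is the Cauchy–Schwarz inequality. If both of its sides equal $\gamma$, then $q=p$ on the support of $g$.

Now take pitfalls $A_x$ with directions $g^x$ satisfying $\sum_xg^x=\mathbf 1$. Suppose that those of the form $B(g^x)$ have supports covering all but at most one arm. We claim that $p$ is the unique optimum.

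If $\Gamma(q)\ge\gamma=\Gamma(p)$, then (5) gives $\langle g^x,q\rangle\ge\langle g^x,p\rangle$ for every $x$. Both sides sum to one over $x$, so all these inequalities are equalities. Both sides of (5) then equal $\gamma$ for every $x$. Hence $q=p$ in all but at most one coordinate, and so $q=p$.

Lemma 1 now provides numbers $\nu_x\ge0$ such that
$$\sum_x\nu_x\,\phi(A_x)=\mathbf 1 . \tag{6}$$

### B.2 Half-Spaces with Two Candidates

Choose distinct arms $i,j,k,l$ and numbers $a,b,c\ge0$ with $a+b+c=1$. Apply (6) to
$$B(ae_i+e_j),\quad B(be_i+e_k),\quad B(ce_i+e_l),\quad\text{and }B(e_m)\text{ for }m\notin\{i,j,k,l\}.$$
Since $H$ is nominating, only the first pitfall contributes to coordinate $j$. Its multiplier is therefore $1/\phi_j(B(ae_i+e_j))$, and we may define
$$f_j(a)=\frac{\phi_i(B(ae_i+e_j))}{\phi_j(B(ae_i+e_j))}\ge0 .$$
Define $f_k$ and $f_l$ in the same way. All three functions vanish at zero. Coordinate $i$ of (6) reads
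$$f_j(a)+f_k(b)+f_l(c)=1 .$$

Setting one argument to zero gives $f_j(a)=1-f_k(1-a)=f_l(a)$. By symmetry the three functions equal a common $f$, with $f(1)=1$. Moreover,
$$f(a)+f(b)=1-f(1-a-b)=f(a+b).$$
A nonnegative additive function on $[0,1]$ is monotone and hence linear, so $f(a)=a$. Since $i$ and $j$ were arbitrary, $\phi(B(g))$ is proportional to $g$ whenever $g$ has at most two nonzero coordinates.

### B.3 Completing the Proof

Let $A$ be any pitfall with $\theta\notin\bar A$, and take $\gamma=C_A(p)$.

First suppose that $\nabla C_A(p)$ has a unique largest coordinate $k$. Rescale it to a direction $g$ with $g_k=1$, and put $\bar g=\mathbf 1-g$. For distinct $i,j\ne k$, apply (6) to
$$A,\qquad B(\bar g_ie_i+\bar g_je_j),\qquad B(\bar g_le_l)\ \text{ for }l\notin\{i,j,k\}.$$
Write $\phi=\phi(A)$. By Section B.2, coordinates $k$, $i$ and $j$ give
$$\nu\phi_k=1,\qquad \nu\phi_i+\nu'\bar g_i=1,\qquad \nu\phi_j+\nu'\bar g_j=1$$
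for some $\nu,\nu'\ge0$. Thus $(1-\phi_i/\phi_k)/\bar g_i$ has the same value $b\ge0$ for all $i\ne k$, and
$$\phi=\phi_k\bigl((1-b)\mathbf 1+bg\bigr).$$
Multiply coordinate $i$ by $p_i$, and use that $H$, $p$ and $h$ all sum to one. This gives $H=p+\lambda(h-p)$ with $\lambda\ge0$.

To remove the assumption of a unique largest coordinate, let $\vartheta$ be the minimizer in $C_A(p;\theta)$, and put $d_i=p_i(\vartheta_i-\theta_i)$. For $p'$ near $p$, set $\theta'_i=\vartheta_i-d_i/p_i'$. The first-order optimality condition at $\vartheta$ is unchanged. Hence $\vartheta$ is also the minimizer for $(p',\theta')$, and
$$\partial_iC_A(p';\theta')=d_i^2/(2p_i'^2).$$
These numbers have a unique maximum along some sequence $p'\to p$. If the original partial derivatives are not all equal, then $h\ne p$. The identity $H-p=\lambda(h-p)$ therefore passes to the limit by continuity.

Finally, if arm $i$ is not a candidate, then $H_i=h_i=0<p_i$. This forces $\lambda=1$. ∎

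## C Proof of Theorem 2

We first show that the rule's responses to two opposite pitfalls cancel, and that somewhere they are transversal to the ridge between the pitfalls. We then tilt this ridge slightly and bound the motion along it. The picture is that of a sliding motion (Filippov, 1988), but all estimates are proved for the discrete stochastic process.

### C.1 Opposite Pitfalls Receive Opposite Drifts

For $r\in(0,1)$ let
$$v(r)=(1,r,0),\qquad w(r)=(-r,1,r-1),\qquad\text{so that}\quad\langle v(r'),w(r)\rangle=r'-r. \tag{7}$$
The vectors orthogonal to both $\mathbf 1$ and $v(r)$ are the multiples of $w(r)$.

A *configuration* is a point $\omega=(p,\theta,\gamma,r)$ of $\mathcal S_3^\circ\times\mathbb R^3\times(0,\infty)\times(0,1)$. With $v=v(r)$, define
$$g^1=\frac{\gamma v}{\langle v,p\rangle},\qquad g^2=\frac{\gamma(\mathbf 1-v)}{1-\langle v,p\rangle},$$
and, for $x=1,2$,
$$A_x(\omega)=O(\theta,g^x),\qquad F_x(\omega)=H(p,\theta,A_x(\omega))-p .$$
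We call $F_x$ the *drift* of pitfall $x$.

For each $x$, the map $\omega\mapsto(p,\theta,g^x)$ is a diffeomorphism onto an open subset of the domain in Definition 3. Hence both drifts are locally Lipschitz on a dense open set $\Omega_0$ of configurations.

If $(p',\theta')$ is close to $(p,\theta)$, the fixed set $A_x(\omega)$ equals $A_x(p',\theta',\gamma',r')$, where $\gamma'$ and $r'$ depend smoothly on $(p',\theta')$. In particular, for $\omega\in\Omega_0$ the map $H(\cdot,\cdot,A_x(\omega))$ is Lipschitz near $(p,\theta)$.

For small $\kappa>0$, the *diamond query* at $\omega$ consists of the four pitfalls $A_x^\pm=A_x(p,\theta,\gamma,r\pm\kappa)$. The functions $z^\pm(q)=\langle v(r\pm\kappa),q-p\rangle$ are affine coordinates on the simplex. Call $\gamma-C_A(q;\theta)$ the *deficit* of $A$. The deficit of $A_1^\pm$ is a negative multiple of $z^\pm$, and that of $A_2^\pm$ is a positive multiple of $z^\pm$. Therefore $p$ is the unique optimum of the diamond query, and $\Delta(q)$ is the largest of the four deficits.

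**Lemma 3.** *For every $\omega\in\Omega_0$, we have $0\in\operatorname{conv}\{F_1(\omega),F_2(\omega)\}$.*

*Proof.* Lemma 1, applied to the diamond query, puts $0$ in the convex hull of the four vectors $F_x(p,\theta,\gamma,r\pm\kappa)$. Let $\kappa\to0$. ∎

### C.2 The Drifts Are Transversal to the Ridge

**Lemma 4.** *There is $\omega\in\Omega_0$ such that $\langle v(r),F_x(\omega)\rangle\ne0$ for both $x=1$ and $x=2$.*

*Proof.* **Step 1: neither drift vanishes on an open set.** Suppose that $F_x=0$ on a nonempty open set $U$. Take a diamond query at a point of $U$, with $\kappa$ small. Choose $q$ close to $p$ with $z^-(q)=0$ and with positive deficit for $A_x^+$. On a small closed ball around $q$, which excludes $p$, this deficit is strictly the largest.

Start from an initial allocation with $t_0=|n|$ large and $n/|n|$ close to $q$. On $\mathcal E(t_0)$, while $p_t$ is in the ball, the detected pitfall is $A_x^+$ and $H_t=p_t$. By (3) and (E1), $\|p_t-p_{t_0}\|\le t_0^{-1/3}$, so $p_t$ never leaves the ball. By Lemma 2, this contradicts optimality.

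**Step 2: the remaining case is a rotation.** By Step 1 and continuity, both drifts are nonzero on some open ball $U\subset\Omega_0$. By Lemma 3 they point in opposite directions. If the lemma fails, then throughout $U$
$$F_1=c_1w(r),\qquad F_2=-c_2w(r),$$
where the functions $c_1$ and $c_2$ have one common, constant sign.

Take a diamond query in $U$. Number its pitfalls by $j\in\mathbb Z/4\mathbb Z$ in the order $A_1^+,A_1^-,A_2^+,A_2^-$ if the sign is positive, and in the reverse order otherwise. Let $D_j$ be the deficit of pitfall $j$. Then $D_{j+2}$ is a negative multiple of $D_j$. By (7), there is a small $a>0$ with the following property: on $\{\Delta\le2a\}$, the drift of pitfall $j$ at the true $\theta$ leaves $D_j$ unchanged and increases $D_{j+1}$.

**Step 3: a rotation does not converge.** Start with $t_0=|n|$ large and $\Delta_{t_0}\ge a$. We show that on $\mathcal E(t_0)$ the gap always exceeds $a/2$, which again contradicts optimality.

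Otherwise, let $t$ be the first time with $\Delta_t\le a/2$, and let $u$ be the last earlier time with $\Delta_u\ge a$. Then $a/3\le\Delta_\ell\le2a$ on $[u,t]$. Divide this interval into epochs, starting at $u_0=u$. If pitfall $j$ is detected at time $u_k$, let $u_{k+1}$ be the first later time at which a pitfall outside $\{j-1,j\}$ is detected. The last epoch is cut off at $t$.

During such an epoch, neither of the two possible drifts decreases $D_j$. Using $\hat\theta_\ell$ in place of $\theta$ changes a drift by $O(\ell^{-1/3})$. Thus (3), (E1) and (E3) give
$$\Delta_\ell\ge D_j(p_\ell)\ge\Delta_{u_k}-O(u_k^{-1/3})>0\qquad\text{for }u_k\le\ell\le\min(u_{k+1},t). \tag{8}$$
So $D_{j+2}<0$ at the end of the epoch. By (E3), every pitfall detected in $[u,t]$ has deficit at least $a/4$. The next epoch must therefore begin with pitfall $j+1$.

Over two complete epochs, $D_j$ consequently falls from at least $a/4$ to below zero. By (3), $u_{k+2}\ge(1+b)u_k$ for a constant $b>0$. Summing (8) over the epochs gives $\Delta_t\ge a-O(t_0^{-1/3})$. This is a contradiction when $t_0$ is large. ∎

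### C.3 Construction of the Hard Query

Fix a configuration $\omega^0=(p^0,\theta^0,\gamma,r)$ given by Lemma 4. Put $v=v(r)$ and $\mu=\langle v,p^0\rangle\in(0,1)$. For a small $\kappa>0$, the query consists of $A_1=A_1(\omega^0)$, $A_2=A_2(\omega^0)$ and
$$A_{2+i}=O\bigl(\theta^0,(1+\kappa)\gamma e_i/p^0_i\bigr),\qquad i=1,2 .$$
The instance $\theta^s$ agrees with $\theta^0$ in its first two coordinates, and
$$\theta^s_3=\theta^0_3+\sqrt{\frac{2\gamma}{1-\mu}}-\sqrt{\frac{2(\gamma+s)}{1-\mu}} .$$
For small $|s|$ it is negative, and its information functions are
$$C_1(q)=\frac{\gamma\langle v,q\rangle}{\mu},\qquad C_2(q)=\frac{\gamma(1-\langle v,q\rangle)+sq_3}{1-\mu},\qquad C_{2+i}(q)=\frac{(1+\kappa)\gamma q_i}{p_i^0}.$$

Use the affine coordinates $y=q_3-p_3^0$ and $z=C_1(q)-C_2(q)$. We call the line $z=0$ the *ridge*. Since $\mu C_1+(1-\mu)C_2=\gamma+sq_3$,
$$C_1=\gamma+sq_3+(1-\mu)z,\qquad C_2=\gamma+sq_3-\mu z. \tag{9}$$

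*Proof of part 1.* At $s=0$ the ridge is $p^0+\mathbb Rw(r)$. Along it, $q_1$ increases with $y$ and $q_2$ decreases with $y$. For small $\kappa$, the equations $C_1=C_2=C_4$ therefore have a unique solution. It lies in $\mathcal S_3^\circ$, and $C_3$ is strictly larger than the other three functions there. These facts persist for small $s$.

Write $C_4=\text{const}-by+b'z$, where $b>0$ is bounded away from zero and $b'$ is bounded. For small $s>0$, the function
$$\mu C_1+(1-\mu)C_2+\frac sb\bigl(C_4-b'(C_1-C_2)\bigr)$$
is constant on the simplex and has strictly positive coefficients on $C_1$, $C_2$ and $C_4$. Hence the solution above is the unique optimum. For $s<0$, exchange the roles of $C_3$ and $C_4$. As $s\to0$ from either side, the optimum converges to an interior point. This gives the uniform lower bound on its coordinates. ∎

Choose $\rho>0$ and $s_0>0$ so small that, for $|s|\le s_0$, the box $\mathcal B=\{|y|\le\rho,\ |z|\le\rho\}$ has the following properties.

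- It lies in a fixed compact subset of $\mathcal S_3^\circ$, and $\min(C_3,C_4)\ge\max(C_1,C_2)+\kappa\gamma/2$ on it.
- For $x=1,2$, the map $H(\cdot,\cdot,A_x)$ is Lipschitz on a fixed neighborhood of all the sets $\mathcal B\times\{\theta^s\}$.
- On that neighborhood, the $z$-component of each of the two drifts has constant sign and absolute value at least $a>0$.

The last property follows from Lemma 4. The $y$- and $z$-components of a vector $G$, written $G^y$ and $G^z$, are its images under the linear parts of $y$ and $z$.

Let $m=\min(\mu,1-\mu)$. Compare an arbitrary $q\in\mathcal S_3$ with the points of $\mathcal B$ that have $z=0$ and $y\in\{0,\pm\rho\}$. By (9),
$$\Delta(q)\ge m|z|-|s|,\qquad\Delta(q)\ge|s|\rho-sy. \tag{10}$$

### C.4 Slow Motion along the Ridge

Let $(y_t,z_t)$ be the coordinates of $p_t$.

**Lemma 5.** *There is $M_0$ such that the following holds on $\mathcal E(t_0)$, for all large $t_0$, all $|s|\le s_0$ and all $\zeta\in(0,\rho]$. If $t>u\ge t_0$, and $|y_\ell|\le\rho$ and $|z_\ell|\le\zeta$ for all $\ell\in[u,t]$, then*
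$$|y_t-y_u|\le M_0\bigl(\zeta+u^{-1/3}+|s|\log(t/u)\bigr).$$

*Proof.* All implicit constants are independent of $s$, $\zeta$, $u$ and $t$. By (E3), only pitfalls 1 and 2 are detected during $[u,t]$.

**Step 1: little time is spent away from the ridge.** We claim that
$$\sum_{\ell=u}^t\frac{|z_\ell|}{\ell}=O(\zeta+u^{-1/3}). \tag{11}$$
An *excursion* is a maximal interval $[j,k]\subseteq[u,t]$ on which $z_\ell>\ell^{-1/3}$ throughout, or on which $z_\ell<-\ell^{-1/3}$ throughout. By (E3), a single pitfall is detected during an excursion. Thus (3) and (E1) give, with one fixed choice of sign,
$$\pm(z_{\ell'}-z_\ell)\ge a\log(\ell'/\ell)-O(j^{-1/3})\qquad\text{for }j\le\ell\le\ell'\le k .$$
It follows that $k/j=O(1)$, and that $|z_\ell|\le\max(|z_j|,|z_k|)+O(j^{-1/3})$ on the excursion.

If $u<j$ and $k<t$, maximality makes both endpoint values $O(j^{-1/3})$. Then $|z_\ell|=O(\ell^{-1/3})$ on the excursion, just as it is outside all excursions. At most two other excursions exist. Each contributes $O(\zeta)$ to the sum, because $k/j=O(1)$. This proves (11).

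**Step 2: a quantity that both drifts nearly conserve.** For $|y|\le\rho$, let $\bar q(y)$ be the point with coordinate $y$ on the ridge for $s=0$. Since $\langle v,\bar q(y)\rangle=\mu$, the configuration $(\bar q(y),\theta^0,\gamma,r)$ generates the same pitfalls $A_1$ and $A_2$. It belongs to $\Omega_0$ when $\rho$ is small. By Lemma 3, we may define
$$\lambda(y)=F_1^y/F_1^z=F_2^y/F_2^z,$$
evaluated at this configuration with $s=0$. The function $\lambda$ is bounded and Lipschitz.

Put $\lambda_\ell=\lambda(y_\ell)$ and $G_\ell=H_\ell-p_\ell$. We have $\|p_\ell-\bar q(y_\ell)\|=O(|z_\ell|+|s|)$ and $\|\hat\theta_\ell-\theta^0\|=O(|s|+\ell^{-1/3})$. Whichever pitfall is detected, the Lipschitz property gives
$$G_\ell^y-\lambda_\ell G^z_\ell=O\bigl(|z_\ell|+|s|+\ell^{-1/3}\bigr). \tag{12}$$

Let $\Phi_\ell=y_\ell-\lambda_\ell z_\ell$. By (3),
$$\Phi_{\ell+1}-\Phi_\ell=\frac{G_\ell^y-\lambda_\ell G_\ell^z}{\ell+1}+\xi^y_\ell-\lambda_\ell\xi_\ell^z-(\lambda_{\ell+1}-\lambda_\ell)z_{\ell+1}.$$
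Here $|\lambda_{\ell+1}-\lambda_\ell|=O(1/\ell)$. Summation by parts and (E1) yield
$$\sum_{\ell=u}^{t-1}\lambda_\ell\xi^z_\ell=\lambda_u\sum_{\ell=u}^{t-1}\xi^z_\ell+\sum_{k=u+1}^{t-1}(\lambda_k-\lambda_{k-1})\sum_{\ell=k}^{t-1}\xi^z_\ell=O(u^{-1/3}).$$
Together with (11) and (12), this shows that
$$|\Phi_t-\Phi_u|=O\bigl(\zeta+u^{-1/3}+|s|\log(t/u)\bigr).$$
Since $|y_\ell-\Phi_\ell|=O(\zeta)$, the lemma follows. ∎

### C.5 Completing the Proof

The optima for $s>0$ and $s<0$ lie on opposite sides of $\mathcal B$. The algorithm cannot learn the sign of $s$ early. It must therefore cross part of the box slowly, or leave the ridge at a late time.

**Lemma 6.** *There are $\eta,c_0>0$ and $t_1$ with the following property. For every $t_0\ge t_1$ and $0<\sigma\le c_0/\sqrt{t_0}$, one of $s=\pm\sigma$ satisfies $\mathbb P_{\theta^s}(E_1\cup E_2)\ge2/5$, where*
$$E_1=\{\Delta_t>\eta\text{ for some }t\ge t_0\},\qquad E_2=\{\Delta_t\ge\rho\sigma/2\text{ for all }t_0\le t\le t_0e^{c_0/\sigma}\}.$$

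*Proof.* Set $\zeta=\min\{\rho,\rho/(8M_0)\}$ and $\eta=m\zeta/2$, and take $c_0\le\min\{\eta,s_0,\rho/(8M_0)\}$. Choose $t_1\ge\max\{|n|,2/\rho\}$ so large that Lemma 5 applies, that $t_1^{-1/3}\le\rho/(8M_0)$, and that $\mathbb P_{\theta^s}(\mathcal E(t_0))\ge19/20$ for all $s$ and all $t_0\ge t_1$.

Under $\theta^0$, one of the events $\{y_{t_0}\le0\}$ and $\{y_{t_0}\ge0\}$ has probability at least $1/2$. Suppose that it is the first, and take $s=\sigma$. The other case is symmetric, with $s=-\sigma$.

The laws of the first $t_0$ rounds under $\theta^0$ and $\theta^s$ have relative entropy at most $t_0(\theta_3^s-\theta_3^0)^2/2=O(c_0^2)$. After decreasing $c_0$, Pinsker's inequality bounds their total variation distance by $1/20$. Hence
$$\mathbb P_{\theta^s}\bigl(\mathcal E(t_0)\cap\{y_{t_0}\le0\}\bigr)\ge2/5 .$$

Work on this event, and suppose that $E_1$ fails. By (10), $|z_t|\le\zeta$ for all $t\ge t_0$. Suppose that $t$ is the first time after $t_0$ with $y_t>\rho/2$, and that $t\le t_0e^{c_0/\sigma}$. Let $u\ge t_0$ be the last earlier time with $y_u\le0$. Lemma 5 applies on $[u,t]$ and gives $y_t-y_u\le3\rho/8$, a contradiction.

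Thus $y_t\le\rho/2$ throughout the window. The second inequality in (10) now gives $E_2$. ∎

*Proof of part 2.* First suppose that, for every $t_0$, some $s\ne0$ has $\mathbb P_{\theta^s}(T_\eta\ge t_0)>1/5$. The claim then holds with any $c$, because $T_\varepsilon\ge T_\eta$ for $\varepsilon\le\eta$.

Otherwise, fix $t_0\ge t_1$ such that $\mathbb P_{\theta^s}(E_1)\le1/5$ for all $s\ne0$. For small $\varepsilon$, apply Lemma 6 with $\sigma=4\varepsilon/\rho$. One of $s=\pm\sigma$ has $\mathbb P_{\theta^s}(E_2)\ge1/5$. On $E_2$ we have $T_\varepsilon\ge\exp(c_0\rho/(4\varepsilon))$. ∎

*Proof of part 3.* On $E_2$, we have $\sum_{t\ge t_0}\Delta_t/t\ge c_0\rho/2$.

The function $\Delta$ is Lipschitz, uniformly in $s$. By (3), there is a constant $b>0$ such that $\Delta_t>\eta$ implies $\Delta_\ell>\eta/2$ for $t\le\ell\le e^bt$. So on $E_1$ the same sum is at least $b\eta/2$.

By Lemma 6, for every $t_0\ge t_1$,
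$$\sum_{t\ge t_0}\frac1t\sup_{s\ne0}\mathbb E_{\theta^s}[\Delta_t]\ge\frac15\min\{c_0\rho,\ b\eta\}.$$
The tails of the series do not tend to zero, so the series diverges. ∎

## D Proof of Corollary 1

Fix a query and a negative instance $\theta$, and let
$$V^2=\sup_t\,t^{-1/3}\sum_iN_{t,i}(\theta_{t,i}-\theta_i)^2 .$$
If $X_{i,k}$ is the sum of the first $k$ centered rewards of arm $i$, then $V^2\le\sum_i\sup_kX_{i,k}^2/k^{4/3}$. Doob's inequality on dyadic blocks bounds $\mathbb E[V^2]$ by an absolute constant times $K$.

If $\theta_t$ is negative, (4) gives $\sqrt{2S_t}\le\sqrt{2Z_t}+Vt^{1/6}$. If $\theta_t$ has the other answer, then $\theta$ is feasible in the infimum defining $S_t$, so $2S_t\le V^2t^{1/3}$. In both cases
$$S_t\le Z_t+Wt^{2/3},\qquad\text{where }W=\sqrt{2\Gamma^*}\,V+V^2/2 .$$

Given a large integer $t$, choose $\delta$ so that $L=\Gamma^*t$, and write $\tau=\tau_\delta$. Then
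$$\Gamma^*t\le Z_\tau+W\tau^{2/3},\qquad\text{and hence}\qquad(t-\tau)_+\le Wt^{2/3}/\Gamma^* . \tag{13}$$

For the hard query, the increments of $Z_t$ and the value $\Gamma^*$ are at most a constant $M$, uniformly in $s$. We claim that
$$t\Delta_t=\Gamma^*t-Z_t\le M(\tau-t)_++W(2t)^{2/3}.$$
For $\tau\le2t$ this follows from (13). For $\tau>2t$ it follows from $\Delta_t\le M$.

Take expectations and use the second inequality in (13). With $\gamma_0=\inf_s\Gamma^*_{\theta^s}>0$, we obtain, uniformly over $s\neq0$,
$$\mathbb E_{\theta^s}[\Delta_t]\le M\Bigl(\frac{\mathbb E_{\theta^s}[\tau]}{t}-1\Bigr)+O(t^{-1/3})\le Mf(\gamma_0t)+O(t^{-1/3}).$$
Part 3 of Theorem 2 gives $\sum_tf(\gamma_0t)/t=\infty$. The integral test completes the proof. ∎

*Proof of the claim in Remark 1.* Inequality (13) holds for every query. If $\mathbb E[\tau_\delta]\le(1+o(1))L/\Gamma^*$, it yields $\mathbb E|\tau/t-1|\to0$, and then $\Delta_\tau\to0$ in probability. The function $\Gamma$ is upper semicontinuous, so uniqueness of its maximizer gives $p_\tau\to p^*$ in probability. By (3), $p_t\to p^*$ in probability as well. ∎

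## E Proofs of Propositions 1 and 2

Forced exploration gives $N_{t,i}\ge\sqrt t/(2K)$ for large $t$. Thus, on $\mathcal E(t_0)$ with $t_0$ large, $\hat\theta_t$ is negative and $\|\hat\theta_t-\theta\|\le t^{-1/5}$ for all $t\ge t_0$. All constants below are uniform over the compact set of instances.

### E.1 Proof of Proposition 1

We use the logarithmic potential familiar from multiplicative updates for log-optimal portfolios (Cover, 1984; Orseau et al., 2017). We also use the device of comparing with an earlier iterate (Shamir and Zhang, 2013).

Let $q\in\mathcal S_K$ satisfy $\Gamma(q)\ge\Gamma^*/2$. Combine (1), (4), (E3) and the inequality $a/b\ge2-b/a$ for $a,b>0$. For $\ell\ge t_0$, they give
$$\sum_i\frac{q_iH_{\ell,i}}{N_{\ell,i}}\ge\frac{C_{x_\ell}(q;\hat\theta_\ell)}{\ell\,C_{x_\ell}(p_\ell;\hat\theta_\ell)}\ge\frac1\ell\Bigl(1+\frac{\Delta_\ell-\Delta(q)}{\Gamma(q)}-O(\ell^{-1/5})\Bigr). \tag{14}$$

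On unforced rounds, $(\mathbf 1\{I_\ell=i\}-H_{\ell,i})/N_{\ell,i}$ is a martingale difference. The sum of these variances from time $u$ onward is at most
$$\mathbb E\sum_{\ell\ge u}\frac{\mathbf 1\{I_\ell=i\}}{N_{\ell,i}^2}\le\mathbb E\frac{2}{N_{u,i}}=O(u^{-1/2}).$$
Apply Kolmogorov's inequality at dyadic values of $u$, with level $u^{-1/5}$. With probability tending to one as $t_0\to\infty$, every partial sum starting at any $u\ge t_0$ is $O(u^{-1/5})$. Fix $t_0$ so that this event and $\mathcal E(t_0)$ hold together with probability at least $1-\alpha$.

We also have
$$\sum_{\ell=u}^{t-1}\frac{\mathbf 1\{I_\ell=i\}}{N_{\ell,i}}\le\log\frac{N_{t,i}}{N_{u,i}}+\frac1{N_{u,i}} .$$
Sum (14) over the unforced rounds. Including the forced rounds on its right side changes the sum by $O(u^{-1/2})$. We obtain, for all $t>u\ge t_0$ and all such $q$,
$$\sum_{\ell=u}^{t-1}\frac{\Delta_\ell-\Delta(q)}{\ell}\le\Gamma(q)\sum_iq_i\log\frac{p_{t,i}}{p_{u,i}}+O(u^{-1/5}). \tag{15}$$

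Taking $q$ optimal and $u=t_0$ gives $\sum_{\ell\ge t_0}\Delta_\ell/\ell\le M_1$ for a constant $M_1$. Hence every interval $[u_0,u_0e^{3M_1/\varepsilon}]$ with integer $u_0\ge t_0$ contains a time at which the gap is at most $\varepsilon/2$.

It remains to show that the gap cannot rise again. Let $\varepsilon\le\Gamma^*$. Suppose that $\Delta_t>\varepsilon$, and that $u\ge t_0$ is the last time before $t$ with $\Delta_u\le\varepsilon/2$. Since $Z$ is nondecreasing,
$$\Delta_\ell\ge\Delta_t-(t/\ell-1)\Gamma^*>\frac{3\varepsilon}4\qquad\text{for }\frac{t}{1+\varepsilon/(4\Gamma^*)}\le\ell\le t .$$
Apply (15) with $q=p_u$. All terms on the left are nonnegative, and their sum is at least $b\varepsilon^2-O(1/u)$ for a constant $b>0$. The first term on the right is nonpositive by Jensen's inequality. Therefore $u\le M_2\varepsilon^{-10}$ for a constant $M_2$.

Let $u_0$ be the least integer exceeding $\max\{t_0,M_2\varepsilon^{-10}\}$. Then $T_\varepsilon\le u_0e^{3M_1/\varepsilon}\le e^{M/\varepsilon}$ for a constant $M$. The remaining $\varepsilon\in(0,1)$ are covered by increasing $M$. ∎

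### E.2 Proof of Proposition 2

Work on $\mathcal E(t_0)$, with $t_0$ chosen so that this event has probability at least $1-\alpha$. By (2) and (4),
$$C_x(H_\ell;\theta)\ge\Gamma^*-O(\ell^{-1/5})\qquad\text{for }x\in\mathcal X_\ell,\ \ell\ge t_0 .$$
Summation by parts in (E1) gives $\|\sum_{\ell=u}^{t-1}(e_{I_\ell}-H_\ell)\|=O(t^{2/3})$.

Suppose that $\mathcal X_\ell$ is constant on $[u,t]$, where $u\ge t_0$. Then $x_t$ belongs to it throughout. The information functions of the hard query are linear, so (E3) gives
$$Z_t\ge t\,C_{x_t}(p_t)-t^{2/3}\ge Z_u+\Gamma^*(t-u)-O(t^{4/5}).$$
There are four pitfalls, so $[t_0,t]$ splits into at most four such intervals. Since $Z$ is nondecreasing, adding the bounds yields $Z_t\ge\Gamma^*(t-t_0)-O(t^{4/5})$. Thus $\Delta_t=O(t^{-1/5})$, which proves the proposition. ∎
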